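# Cartesian products of discrete sets and the Helly number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Helly number $h(S)$ of a set $S\subseteq\mathbb{R}^d$ is the number of inequalities needed, in the worst case, to certify that a linear system has no solution in $S$. Conforti and Di Summa proved that $h(S\times S')\ge h(S)h(S')$ when $S$ and $S'$ are discrete.

We show that this is the only constraint on the Helly numbers of products of discrete sets, up to a multiplicative error that depends only on the number of factors. For every supermultiplicative function $m:\mathbb{N}^n\to[1,\infty]$ there are sets $S_1,\dots,S_n\subseteq\mathbb{Z}^2$ such that each product $S_1^{a_1}\times\dots\times S_n^{a_n}$ with $k\ge1$ factors has Helly number between $m(a)$ and $(5k)^{10k}m(a)$. For products with at least two factors, subsets of $\mathbb{Z}$ suffice.

In particular, for every $d\ge 1$ there is a set $A\subseteq\mathbb{Z}$ with $h(A^d)<\infty=h(A^{d+1})$. There is also a set $S\subseteq\mathbb{Z}^2$ with $h(S^k)=h(S)^k<\infty$ for all $k\le d$ and $h(S^{d+1})=\infty$.

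## 1 Introduction

Let $S\subseteq\mathbb{R}^d$ be nonempty. A finite family of convex sets is *critical for $S$* if no point of $S$ lies in all of its members, while the members of each proper subfamily share a point of $S$. The *Helly number* $h(S)$ is the supremum of the sizes of the critical families. We call $S$ *discrete* if all its bounded subsets are finite.

Helly's theorem gives $h(\mathbb{R}^d)=d+1$, and the theorem of Doignon [10], Bell [6] and Scarf [14] gives $h(\mathbb{Z}^d)=2^d$. For discrete $S$, Averkov [4] shows that $h(S)$ equals $f(S)$, the supremum of the number of facets of a maximal $S$-free convex set. All our results can therefore be read as results on $f(S)$.

Cartesian products arise whenever each variable of a linear system, or each block of variables, has its own set of admissible values. Conforti and Di Summa [7, Theorem 12] prove that nonempty discrete sets satisfy

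$$h(S\times S')\ge h(S)\,h(S'). \tag{1}$$

To express the consequences of (1), let $\mathbb{N}=\{0,1,2,\dots\}$. For sets $S_1,\dots,S_n$ and $a\in\mathbb{N}^n$, write

$$S^a=S_1^{a_1}\times\dots\times S_n^{a_n},\qquad |a|=a_1+\dots+a_n,$$

where $S^0$ is a single point. Call $m:\mathbb{N}^n\to[1,\infty]$ *supermultiplicative* if $m(0)=1$ and $m(a+b)\ge m(a)m(b)$ for all $a,b$. By (1), the function $a\mapsto h(S^a)$ is supermultiplicative when the $S_i$ are nonempty and discrete. We ask what else can be said about this function. For example, are there stronger inequalities involving three or more sets? Do the products with few factors control those with many?

It is known that (1) can be far from an equality. Averkov and Weismantel [5] show that it is strict for $\{0,1,2,\frac52\}\times\mathbb{Z}$. Dillon [9] finds sets $A\subseteq\mathbb{Z}$ with $h(A^2)=\infty$, although $h(A)=2$. Ambrus et al. [2] prove that, for $\alpha,\beta>1$, the set $\{\alpha^s:s\in\mathbb{N}\}\times\{\beta^s:s\in\mathbb{N}\}$ has finite Helly number if and only if $\log_\alpha\beta$ is rational. Upper bounds in higher dimension are available for sets built from lattices, see De Loera et al. [8], Garber [12], and Arun and Dillon [3]. We know of no earlier set $A\subseteq\mathbb{R}$ for which $h(A^2)$ is finite and some higher power has infinite Helly number.

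Our results are organized as follows. Section 2 contains a lemma on the convex hull of points whose coordinates come from a rapidly growing sequence. In Section 3 we construct, for every supermultiplicative $m$, sets $A_1,\dots,A_n$ of positive integers such that

$$m(a)\le h(A^a)\le (4k)^{10k}\,m(a)\qquad\text{whenever } k=|a|\ge2 .$$

The error factor depends neither on $m$ nor on $n$. The restriction $k\ge 2$ is needed, as a subset of the line has Helly number at most two. This determines exactly which patterns of finite and infinite Helly numbers occur among products of sets of integers. In particular, a Doignon-type theorem for $A^d$ can hold up to any given dimension and fail in the next one.

In Section 4 we use subsets of $\mathbb{Z}^2$ to include the case $k=1$, with error factor $(5k)^{10k}$. There is no error at all at those $a$ where $m(a)=\prod_i m(e_i)^{a_i}$, provided that the values $m(e_i)$ at the unit vectors involved are integers of size at least $(5k)^{10k}$. Thus equality in (1) for the first $d$ powers of a set does not even imply that the next power has finite Helly number. We also deduce that every monomial inequality that is valid for finite Helly numbers of products of discrete sets follows from (1) and $h\ge1$.

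A related phenomenon is known in graph theory. The independence numbers of the strong powers of a graph are supermultiplicative, and Alon and Lubetzky [1] show that their growth rate can jump at prescribed powers. We do not use their results.

## 2 Convex position and steep sequences

We write $[n]=\{1,\dots,n\}$ and compare vectors componentwise. An *interval* of $\mathbb{N}$ is a finite set of consecutive integers. We set $h(\emptyset)=0$. Note that a supermultiplicative function is nondecreasing.

A finite set $T\subseteq S$ is in *$S$-convex position* if every point of $\operatorname{conv}(T)\cap S$ is a vertex of $\operatorname{conv}(T)$. Equivalently, no $y\in S$ belongs to $\operatorname{conv}(T\setminus\{y\})$. The following characterization is due to Hoffman [13]; a proof is also given in [7, Theorem 3].

**Theorem 1** *If $S$ is discrete, then $h(S)$ is the supremum of the sizes of the sets in $S$-convex position.*

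The next facts are standard (see, e.g., [8, 9]).

**Lemma 2** *Let $S,S'\subseteq\mathbb{R}^d$ be discrete.*

a) *$h(S\cap C)\le h(S)$ for every convex set $C$.*

b) *$h(S\cup S')\le h(S)+h(S')$.*

c) *$h(\pi(S))\le h(S)$ for every affine map $\pi$, with equality if $\pi$ is injective on $\mathbb{R}^d$.*

*Proof.* A set in $(S\cap C)$-convex position is in $S$-convex position. If $T$ is in $(S\cup S')$-convex position, then $T\cap S$ is in $S$-convex position and $T\cap S'$ is in $S'$-convex position. So a) and b) follow from Theorem 1. The preimages of the members of a critical family for $\pi(S)$ form a critical family for $S$. If $\pi$ is injective, the same argument applies to an affine left inverse. □

A sequence $v=(v_s)_{s\in\mathbb{N}}$ is *steep* if $v_0\ge10$ and $v_{s+1}\ge v_s^3$ for all $s$. For $x\in\mathbb{N}^r$ let $v(x)=(v_{x_1},\dots,v_{x_r})$. We show that, when $T\subseteq\mathbb{N}^r$ is large, $\operatorname{conv}(v(T))$ contains $v(y)$ for a whole box of index vectors $y$.

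**Lemma 3** *Let $v$ be steep, let $r\ge1$ and $w\ge2$ be integers, and let $T\subseteq\mathbb{N}^r$ be finite with $|T|>(r^2(w+1))^r$. Then there exist a nonempty set $T'\subseteq T$, disjoint nonempty sets $C_1,\dots,C_q\subseteq[r]$ with $q\ge1$, and intervals $W_1,\dots,W_q$ of $\mathbb{N}$ with the following properties.*

a) *The points of $T'$ agree on all coordinates outside $C_1\cup\dots\cup C_q$, which we call frozen. For $j\in[q]$, each $x\in T'$ takes a single value $x(C_j)$ on the coordinates in $C_j$.*

b) *For $j\in[q]$, the interval $W_j$ contains $w$ distinct numbers of the form $x(C_j)$ with $x\in T'$.*

c) *Suppose that $y\in\mathbb{N}^r$ agrees with the points of $T'$ on the frozen coordinates, and takes a single value $y(C_j)\in W_j$ on each $C_j$. Then $v(y)\in\operatorname{conv}(v(T)\setminus\{v(y)\})$.*

*Proof.* The entries of a vector in $\mathbb{N}^r$ can be ordered, with ties allowed, in at most $r^r$ ways. Hence there are a set $T'\subseteq T$ and a partition $C_1,\dots,C_q$ of $[r]$ such that every $x\in T'$ is constant on each class, $x(C_1)<\dots<x(C_q)$, and

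$$|T'|>q!\,(w+1)^q. \tag{2}$$

We proceed as in the proof of the sunflower lemma of Erdős and Rado [11]. Suppose that at least $|T'|/(q(w+1))$ points of $T'$ have the same value on some class. Then we replace $T'$ with these points, freeze the class, and decrease $q$ by one, keeping the other classes in order. This preserves (2). We never reach $q=0$, as $T'$ would then consist of one point. So the process stops with $q\ge1$ and with a) satisfied. At that stage each value on each class is taken by fewer than $\delta=|T'|/(q(w+1))$ points.

Let $T_q=T'$. For $j=q,\dots,1$, suppose that $T_j$ has been defined and $|T_j|\ge j(w+1)\delta$. The points of $T_j$ take at least $w+1$ values on $C_j$. Let $x^j\in T_j$ attain the largest one, let $W_j$ be the smallest interval containing the next $w$ largest ones, and let

$$T_{j-1}=\{x\in T_j: x(C_j)<\min W_j\}.$$

Then $|T_{j-1}|>(j-1)(w+1)\delta$. In particular we can choose $x^0\in T_0$. Property b) holds by construction.

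Let $y$ be as in c). We have

$$x^j(C_j)>y(C_j)\ \text{ for } j\in[q],\qquad x^j(C_i)<y(C_i)\ \text{ for } 0\le j<i\le q. \tag{3}$$

Thus $y\notin\{x^0,\dots,x^q\}$. Define a matrix $Z$, with rows and columns indexed by $0,\dots,q$, by

$$Z_{0j}=1,\qquad Z_{ij}=v_{x^j(C_i)}/v_{y(C_i)}\ \text{ for } i\in[q].$$

It suffices to find $\lambda\ge0$ with $Z\lambda=\mathbf{1}$, because then $\sum_j\lambda_j=1$ and $v(y)=\sum_j\lambda_jv(x^j)$.

Let $E_{ij}=Z_{ij}/Z_{jj}$ for $i\ne j$, and $E_{jj}=0$. By (3), $E_{i0}\le 1/100$. For $j\in[q]$ put $s_j=x^j(C_j)-1$. By (3),

$$Z_{jj}\ge v_{s_j+1}/v_{s_j}\ge v_{s_j}^2 .$$

Moreover $Z_{ij}\le1$ if $i=0$ or $i>j$. If $1\le i<j$, then $x^j(C_i)\le s_j$ and so $Z_{ij}\le v_{s_j}$. Therefore $E_{ij}\le1/v_{s_j}$ for all $i$. The numbers $s_j$ are distinct, since $x^{j-1}(C_{j-1})<x^{j-1}(C_j)<x^j(C_j)$ for $j\geq 2$. Hence every row sum of $E$ is at most

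$$\frac1{100}+\sum_{s\in\mathbb{N}}\frac1{v_s}<\frac13 .$$

The vector $\mu=\sum_{t\ge0}(-E)^t\mathbf{1}$ thus satisfies $\mu+E\mu=\mathbf{1}$, and all its entries are at least $1/2$. We take $\lambda_j=\mu_j/Z_{jj}$. □

## 3 Prescribing $h(A^a)$ for sets of integers

Throughout the rest of the paper, $\gamma_k=(4k)^{10k}$.

**Theorem 4** *Let $m:\mathbb{N}^n\to[1,\infty]$ be supermultiplicative. There exist nonempty sets $A_1,\dots,A_n$ of positive integers such that:*

a) *$h(A^a)\ge m(a)$ whenever $|a|\ge2$;*

b) *$h(A^a)\le\gamma_k\,m(a)$ whenever $k=|a|\ge1$.*

For each $a$ we place a polygon with many vertices in $A^a$, and arrange that it contains no other point of $A^a$. Dillon [9] also starts from polygons and builds a set around them. The difficulty here is that the polygon must have a bounded effect on all products that do not have $A^a$ as a factor.

When $|a|\ge3$, we split the unwanted points of the polygon into $|a|$ residue classes and let each factor delete one class. If a factor is missing, one class survives, and Lemma 3 finds a point in it. When $|a|=2$, we use a steep sequence and a small perturbation of a multiple of it. This is in the spirit of the Fibonacci example of Ambrus et al. [2, Proposition 5].

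### 3.1 The construction

Let
$$u_s=100^{4^s},\qquad u'_s=2u_s+s\qquad(s\in\mathbb{N}).$$
Then $u_{s+1}=u_s^4\ge10^6u_s$ and $2u_s\le u'_s\le3u_s$. Every sequence $v$ with $v_s\in\{u_s,u'_s\}$ for all $s$ is steep.

We define a countable list of *gadgets*. A gadget $g$ has a *type* $a^g\in\mathbb{N}^n$ and a *size* $\ell_g$. For every $a$ with $|a|\ge2$:

- if $m(a)<\infty$, the list has exactly one gadget of type $a$, and its size is $\lceil m(a)\rceil$;
- if $m(a)=\infty$, the list has one gadget of type $a$ of each size $1,2,3,\dots$

Let $K_g=|a^g|$. The gadget is *short* if $K_g=2$ and *long* otherwise. Fix indices $o(g,1),\dots,o(g,K_g)\in[n]$, among which each $i$ occurs $a^g_i$ times.

Suppose that $m(a)<\infty$, and that $b\in\mathbb{N}^n$ and numbers $\mu_g\in\mathbb{N}$ satisfy $b+\sum_g\mu_ga^g\le a$. If $\mu_g>0$, then $m(a^g)<\infty$ and $\ell_g\le2m(a^g)$. Supermultiplicativity therefore gives

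$$m(b)\prod_g\ell_g^{\mu_g}\le2^{|a|-|b|}\,m(a). \tag{4}$$

We lay out the gadgets one after the other along $\mathbb{N}$. Gadget $g$ receives an interval $Q_g$ with $\ell_g$ elements. If $g$ is long, $Q_g$ is followed by $K_g$ integers $\tau(g,1)<\dots<\tau(g,K_g)$, called *tags*. After each interval and after each tag we leave one integer unused. The unused integers are *neutral*. Let

$$I=\mathbb{N}\setminus\bigcup_{g\text{ short}}Q_g .$$

For $i\in[n]$, a triple $(s,t,\tau)$ is *$i$-forbidden* if there are a long gadget $g$ and $j\in[K_g]$ such that

$$\tau=\tau(g,j),\quad o(g,j)=i,\quad s\in Q_g,\quad s\equiv j\!\!\pmod{K_g},\quad t\ne s+1. \tag{5}$$

Let $R_i$ be the set of triples in $I^3$ that are not $i$-forbidden. For $c\in[3]$ define

$$D_{i,c}=\{cu_s+u_t+cu_\tau:\ (s,t,\tau)\in R_i,\ s<t<\tau\}.$$

For a short gadget $g$ define $B_g=\{u_s:s\in Q_g\}$ and $B'_g=\{u'_s:s\in Q_g\}$. Finally, let

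$$A_i=D_{i,1}\cup D_{i,2}\cup D_{i,3}\ \cup\bigcup_{\substack{g\text{ short}\\ o(g,1)=i}}B_g\ \cup\bigcup_{\substack{g\text{ short}\\ o(g,2)=i}}B'_g .$$

The set $A_i$ is covered by the disjoint real intervals $[u_s,4u_s)$, $s\in\mathbb{N}$. Since $0<cu_s+u_t<u_\tau$ when $s<t<\tau$, we have the following.

(P1) If $s\notin I$, then $A_i\cap[u_s,4u_s)\subseteq\{u_s,u'_s\}$.

(P2) If $\tau\in I$ and $c\in[3]$, every element of $A_i$ strictly between $cu_\tau$ and $(c+1)u_\tau$ has the form $cu_s+u_t+cu_\tau$ with $(s,t,\tau)\in R_i$ and $s<t<\tau$.

### 3.2 The lower bound

**Lemma 5** *Every gadget $g$ satisfies $h(A^{a^g})\ge\ell_g$.*

*Proof.* Let $K=K_g$, $Q=Q_g$ and $S=A_{o(g,1)}\times\dots\times A_{o(g,K)}$. This is $A^{a^g}$ up to the order of the factors. We exhibit $\ell_g$ points in $S$-convex position.

Suppose that $g$ is short, and let $T=\{(u_s,u'_s):s\in Q\}\subseteq S$. The points $(u_s,s)$ lie on the graph of a strictly concave function, and $T$ is their image under an invertible linear map. So all points of $T$ are vertices of $\operatorname{conv}(T)$.

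Let $(X,Y)\in\operatorname{conv}(T)\cap S$. Both $X$ and $Y$ lie between $u_{\min Q}$ and $3u_{\max Q}$. By (P1), $X\in\{u_s,u'_s\}$ and $Y\in\{u_t,u'_t\}$ for some $s,t\in Q$. The inequalities $2X\le Y\le3X$ are valid for $\operatorname{conv}(T)$. They force $s=t$ and $(X,Y)=(u_s,u'_s)\in T$.

Suppose now that $g$ is long. Put $\tau_j=\tau(g,j)$ and $c_j=\min\{j,3\}$ for $j\in[K]$. Define an injective affine map $\Phi:\mathbb{R}^2\to\mathbb{R}^K$ by

$$\Phi(X,Y)_j=c_jX+Y+c_ju_{\tau_j}.$$

Let $V=\{(u_s,u_{s+1}):s\in Q\}$ and $T=\Phi(V)$. For $s\in Q$, the triple $(s,s+1,\tau_j)$ lies in $I^3$, is increasing, and is not forbidden. Hence $T\subseteq S$. As $V$ lies on the curve $Y=X^4$, all points of $T$ are vertices of $\operatorname{conv}(T)$.

Let $(X,Y)\in\operatorname{conv}(V)$ satisfy $\Phi(X,Y)\in S$. We have $0<3X\le Y\le u_{\max Q+1}$ and $\tau_j\ge\max Q+2$. So $0<c_jX+Y\le2Y<u_{\tau_j}$. By (P2), for every $j\in[K]$ there are $s_j<t_j$ such that $(s_j,t_j,\tau_j)\in R_{o(g,j)}$ and

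$$c_jX+Y=c_ju_{s_j}+u_{t_j}. \tag{6}$$

The left-hand side lies in $[Y,2Y]$ and the right-hand side in $[u_{t_j},2u_{t_j}]$. Thus $Y/2\le u_{t_j}\le2Y$ for all $j$, and the $t_j$ have a common value $t$.

Equations (6) for $j=1,2,3$ now give
$$u_{s_1}+3u_{s_3}=4u_{s_2}.$$
The larger of $u_{s_1},u_{s_3}$ lies in $[u_{s_2},4u_{s_2}]$, so it equals $u_{s_2}$. Therefore $s_1=s_2=s_3$; call this number $s$. The first two equations yield $(X,Y)=(u_s,u_t)$, and the others yield $s_j=s$ for all $j$.

Since $u_{\min Q}\le X\le u_{\max Q}$, we have $s\in Q$. Choose $j\in[K]$ with $s\equiv j\pmod K$. The triple $(s,t,\tau_j)$ is not $o(g,j)$-forbidden, so $t=s+1$. Hence $(X,Y)\in V$. □

### 3.3 The upper bound

We first treat the triples themselves, before they are mapped to the line. The sets $J_1,\dots,J_l$ below will account for the short gadgets.

**Lemma 6** *Let $v$ be steep, let $b\in\mathbb{N}^n$ satisfy $m(b)<\infty$, and let $J_1,\dots,J_l$ be nonempty subsets of $\mathbb{N}\setminus I$. Let $k\ge\max\{1,|b|+l\}$ be an integer and*
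$$\Omega=R_1^{b_1}\times\dots\times R_n^{b_n}\times J_1\times\dots\times J_l .$$
*Then $h(v(\Omega))\le2^{|b|}(3k)^{9k}\,m(b)$.*

*Proof.* We have $\Omega\subseteq\mathbb{N}^r$, where $r=3|b|+l\le3k$, and we may assume $r\ge1$. A point $x\in\Omega$ starts with $|b|$ triples $(s_p(x),t_p(x),\tau_p(x))\in R_{i_p}$, indexed by *positions* $p\in[|b|]$. Suppose that the bound fails. Since $v(\Omega)$ is discrete, there is a finite set $U\subseteq\Omega$ such that $v(U)$ is in $v(\Omega)$-convex position and

$$|U|>2^{|b|}(3k)^{9k}\,m(b).$$

We begin by passing to a random subset of $U$. Let $x\in U$, let $g$ be long, and let $j\in[K_g]$. Position $p$ is *$(g,j)$-active in $x$* if

$$\tau_p(x)=\tau(g,j),\qquad i_p=o(g,j),\qquad s_p(x)\in Q_g .$$

For every long $g$, choose an index $j$ with the smallest number of $(g,j)$-active positions in $x$. Call these positions *$g$-marked in $x$*, and let $\mu_g(x)$ be their number. A position is active for at most one pair $(g,j)$, so $\sum_g\mu_g(x)a^g\le b$. By (4),

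$$\prod_g\ell_g^{\mu_g(x)}\le2^{|b|}m(b).$$

For each position $p$ and each long $g$, choose $\sigma(p,g)\in Q_g$ uniformly and independently. Keep the point $x\in U$ if

$$s_p(x)=\sigma(p,g)\quad\text{whenever $p$ is $g$-marked in $x$.} \tag{7}$$

This happens with probability $\prod_g\ell_g^{-\mu_g(x)}$. Hence $\sigma$ can be fixed so that the set $T$ of kept points satisfies

$$|T|>(3k)^{9k}\ge(r^2(k+2))^r .$$

Apply Lemma 3 to $T$ with $w=k+1$, and let $T'$ be the resulting subset. We will find a point $y\in\Omega$ as in Lemma 3 c). This contradicts the fact that $v(U)$ is in $v(\Omega)$-convex position.

Let $C$ be one of the classes given by Lemma 3, and let $W$ be its interval. If $W\subseteq Q_g$ for a long gadget $g$, say that $j\in[K_g]$ is *blocked for $C$* if there is a position $p$ such that $i_p=o(g,j)$, the coordinate $s_p$ belongs to $C$, and the coordinate $\tau_p$ is frozen with value $\tau(g,j)$.

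**Claim.** *If $W\subseteq Q_g$ for a long gadget $g$, then some element of $W$ is congruent modulo $K_g$ to no index that is blocked for $C$.*

*Proof of claim.* Distinct blocked indices come from distinct positions, so at most $k$ indices are blocked. Suppose that all $j\in[K_g]$ are blocked, by positions $p_1,\dots,p_{K_g}$. Let $x\in T'$ satisfy $x(C)\in W$. Each $p_j$ is then $(g,j)$-active in $x$, so one of these positions is $g$-marked in $x$. By (7),
$$x(C)\in\{\sigma(p_j,g):j\in[K_g]\}.$$
This set has at most $k$ elements, contrary to Lemma 3 b).

Thus fewer than $\min\{K_g,k+1\}$ indices are blocked. As $W$ contains $k+1$ consecutive integers, it meets at least $\min\{K_g,k+1\}$ residue classes modulo $K_g$. ◇

We let $y$ agree with $T'$ on the frozen coordinates. For each class $C$ with interval $W$, we choose $y(C)\in W$ by the first of the following rules that applies.

1. Suppose that $C$ contains one of the last $l$ coordinates. The values $x(C)$, $x\in T'$, then lie outside $I$, so $C$ contains no coordinate of a triple. Let $y(C)$ be one of these values that lies in $W$.
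2. Suppose that $W$ contains a neutral integer. Let $y(C)$ be such an integer.
3. Otherwise $W\subseteq Q_g$ for some gadget $g$, because $W$ has at least two elements and none of them is neutral. As $W$ contains a value $x(C)\in I$, the gadget $g$ is long. Let $y(C)$ be given by the claim.

The last $l$ entries of $y$ lie in $J_1,\dots,J_l$, and all other entries lie in $I$. It remains to show that no triple of $y$ is forbidden. Suppose that the triple in position $p$ satisfies (5) for $i=i_p$ and some pair $(g,j)$.

Rules 2 and 3 never select a tag, so the coordinate $\tau_p$ is frozen. If the coordinate $s_p$ belonged to a class $C$, then $y(C)\in Q_g$ would have been selected by rule 3, with $j$ blocked for $C$. This is incompatible with $y(C)\equiv j\pmod{K_g}$. So $s_p$ is frozen as well.

Every $x\in T'$ therefore has $s_p(x)=s_p(y)$ and $\tau_p(x)=\tau_p(y)$. Its triple in position $p$ is not $i_p$-forbidden, so $t_p(x)=s_p(y)+1$. Thus the coordinate $t_p$ is constant on $T'$, and it is frozen by Lemma 3 b). It follows that $t_p(y)=s_p(y)+1$, contrary to (5). Hence $y\in\Omega$. □

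*Proof of Theorem 4.* Part a) follows from Lemma 5 and the choice of the sizes. For b), let $k=|a|\ge1$ and assume $m(a)<\infty$.

Call a short gadget $g$ *relevant* if $a^g\le a$. In that case $m(a^g)<\infty$, so distinct relevant gadgets have distinct types. For each $i$ with $a_i>0$, split $A_i$ into the following *pieces*, discarding the empty ones:

- the three sets $D_{i,c}$;
- each set $B_g$ or $B'_g$ in the definition of $A_i$ for which $g$ is relevant;
- the union of the other sets $B_g$ in the definition of $A_i$;
- the union of the other sets $B'_g$ in the definition of $A_i$.

There are at most $k-a_i$ relevant types $e_i+e_{i'}$ with $i'\ne i$, and each gives one piece. The type $2e_i$ gives two pieces, and is relevant only if $a_i\ge2$. So $A_i$ has at most $k+5$ pieces, and $A^a$ is a union of at most $(k+5)^k$ products of pieces.

Fix one such product $P$. Let $b_i$ be the number of its factors that were taken from $A_i$ and are of the form $D_{i,c}$. For relevant $g$, count the factors that are the piece $B_g$ and those that are the piece $B'_g$, and let $\mu_g$ be the smaller count. Then $b+\sum_g\mu_ga^g\le a$.

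For each relevant $g$, select one of these two kinds that occurs exactly $\mu_g$ times, and fix the values of the corresponding coordinates. This splits $P$ into $\prod_g\ell_g^{\mu_g}$ translates of the product $P'$ of the remaining factors.

For no short gadget $g$ do both $B_g$ and $B'_g$ appear as parts of factors of $P'$. For relevant $g$, one of the two kinds has been removed. For any other $g$, the two sets would belong to two distinct factors, taken from $A_{o(g,1)}$ and $A_{o(g,2)}$. This would imply $a^g\le a$.

Let $v_s=u'_s$ if $s\in Q_g$ for a short gadget $g$ such that $B'_g$ appears in $P'$, and let $v_s=u_s$ otherwise. The sequence $v$ is steep and agrees with $u$ on $I$. By the previous paragraph, each factor of $P'$ other than the sets $D_{i,c}$ equals $v(J)$ for some $J\subseteq\mathbb{N}\setminus I$. Each $D_{i,c}$ is a linear image of
$$v(R_i)\cap\{z\in\mathbb{R}^3:z_1<z_2<z_3\}.$$
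Hence $P'$ is a linear image of the intersection of a convex set with a set $v(\Omega)$ as in Lemma 6. Lemmas 2 and 6 and inequality (4) give

$$h(P)\le\Big(\prod_g\ell_g^{\mu_g}\Big)\,2^{|b|}(3k)^{9k}m(b)\le2^k(3k)^{9k}m(a).$$

Summing over the products of pieces, and using $k+5\le6k$ and $12\cdot3^9<4^{10}$, we obtain

$$h(A^a)\le(12k)^k(3k)^{9k}m(a)\le\gamma_k\,m(a).\qquad\square$$

Theorem 4 settles the question of finiteness exactly. A set $F\subseteq\mathbb{N}^n$ is *down-closed* if $a\in F$ and $b\in\mathbb{N}^n$, $b\le a$, imply $b\in F$.

**Corollary 7** *Let $F\subseteq\mathbb{N}^n$ contain $e_1,\dots,e_n$. There exist nonempty sets $A_1,\dots,A_n\subseteq\mathbb{Z}$ with $F=\{a:h(A^a)<\infty\}$ if and only if $F$ is down-closed. In particular, for every $d\ge1$ there is a set $A\subseteq\mathbb{Z}$ with $h(A^d)<\infty$ and $h(A^{d+1})=\infty$.*

*Proof.* Necessity follows from (1). If $F$ is down-closed, the function equal to $1$ on $F$ and to $\infty$ elsewhere is supermultiplicative, and Theorem 4 applies. □

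For example, for every $n\ge2$ there are $n$ sets of integers whose product has infinite Helly number, while every product that omits one of them has finite Helly number, however often the others are repeated.

**Corollary 8** *For every function $\varphi:\mathbb{N}\to\mathbb{N}$ there is a set $A\subseteq\mathbb{Z}$ with $\varphi(k)\le h(A^k)<\infty$ for all $k\ge2$. For every real $\alpha>1$ there is a set $A\subseteq\mathbb{Z}$ with $\log h(A^k)=k^\alpha+O(k\log k)$.*

*Proof.* For the first statement we may assume that $\varphi$ is positive and nondecreasing, and we take $m(k)=\varphi(k)^k$. For the second we take $m(k)=\exp(k^\alpha)$. Both functions are supermultiplicative. □

## 4 Planar sets and the product inequality

To prescribe the Helly numbers of the individual sets as well, we add a convex polygon to each $A_i$. We place it so that one of its vertices lies between the rest of the polygon and $A_i$. This makes it expensive for a set in convex position to use points of $A_i$, and leads to the exact values in part b) below.

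**Theorem 9** *Let $m:\mathbb{N}^n\to[1,\infty]$ be supermultiplicative. There exist nonempty sets $S_1,\dots,S_n\subseteq\mathbb{Z}^2$ such that the following holds for every $a\in\mathbb{N}^n$ with $k=|a|\ge1$.*

a) *$m(a)\le h(S^a)\le(5k)^{10k}\,m(a)$.*

b) *Suppose that $m(e_i)$ is an integer of size at least $(5k)^{10k}$ for every $i$ with $a_i>0$, and that $m(a)=\prod_{i:\,a_i>0}m(e_i)^{a_i}$. Then $h(S^a)=m(a)$.*

*Proof.* Let $F$ be the set of all $a\in\mathbb{N}^n$ such that $m(a)=\prod_{i:\,a_i>0}m(e_i)^{a_i}<\infty$. By supermultiplicativity, $F$ is down-closed. Let $m'=1$ on $F$ and $m'=m$ elsewhere, so that $m'\le m$.

The function $m'$ is supermultiplicative. Indeed, if $a+b\in F$ then $a,b\in F$, and otherwise $m'(a+b)=m(a+b)\ge m'(a)m'(b)$. Let $A_1,\dots,A_n$ be the sets of positive integers given by Theorem 4 for $m'$.

Let $M_i=\lceil m(e_i)\rceil$, which may be infinite. Let $P_i$ consist of the points $(-y^2,y)$, where $y$ ranges over the first $M_i$ terms of $0,1,-1,2,-2,\dots$ Define

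$$S_i=P_i\cup(A_i\times\{0\}).$$

We use below that $9^k\gamma_k\le(5k)^{10k}$.

a) The set $P_i$ is the intersection of $S_i$ with a half-plane, and it lies on a parabola. Hence $h(S_i)\ge M_i$. Together with (1), this proves the lower bound when $k=1$ or $a\in F$. In the remaining cases, Lemma 2 gives $h(S^a)\ge h(A^a)\ge m'(a)=m(a)$.

For the upper bound, assume $m(a)<\infty$. Choosing $P_i$ or $A_i\times\{0\}$ in each factor splits $S^a$ into $2^k$ products. For some $b\le a$, each of them is a union of $\prod_{i:\,a_i>0} M_i^{a_i-b_i}$ affine copies of $A^b$. Its Helly number is therefore at most

$$2^k\,\gamma_k\,m(b)\prod_{i:\,a_i>0}m(e_i)^{a_i-b_i}\le2^k\gamma_k\,m(a).$$

Thus $h(S^a)\le4^k\gamma_k\,m(a)$.

b) Let $\Pi=P_1^{a_1}\times\dots\times P_n^{a_n}$, so that $|\Pi|=m(a)$. Let $T$ be in $S^a$-convex position. It suffices to prove that $|T\setminus\Pi|\le|\Pi\setminus T|$.

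We regard a point of $S^a$ as a list of $k$ points of the plane, called its blocks. For $x\in T\setminus\Pi$, let $J(x)\ne\emptyset$ be the set of indices of the blocks that lie on the positive horizontal axis. Let $\bar x\in\Pi$ be obtained by replacing these blocks with the origin, and let $N=\{\bar x:x\in T\setminus\Pi\}$.

The points $x$ with given $J(x)$ and $\bar x$ lie in an affine copy of $A^b$ contained in $S^a$, for some $b\le a$. They are in convex position with respect to this copy. As $b\in F$, there are at most $\gamma_km'(b)=\gamma_k$ of them. Therefore

$$|T\setminus\Pi|\le2^k\gamma_k\,|N|. \tag{8}$$

Put $L=k2^k\gamma_k$. If $a_i>0$, then $M_i\ge9^k\gamma_k\ge2L+1$. So $P_i$ has at least $L$ points strictly on each side of the horizontal axis.

**Claim.** *For every $\bar x\in N$, at least $L$ points of $\Pi\setminus T$ can be obtained from $\bar x$ by changing a single block that is equal to the origin.*

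*Proof of claim.* As $\bar x\in S^a$, we have $\bar x\notin\operatorname{conv}(T\setminus\{\bar x\})$. So there is a linear function $\psi$ with $\psi(z)>\psi(\bar x)$ for all $z\in T\setminus\{\bar x\}$. Let $(\alpha_p,\beta_p)$ be its coefficients on block $p$, and let $x\in T\setminus\Pi$ be a point that gives rise to $\bar x$. Since $\psi(x)>\psi(\bar x)$, there is an index $p\in J(x)$ with $\alpha_p>0$.

Replace block $p$ of $\bar x$ with a point $(-y^2,y)$ of the corresponding set $P_i$, where $y\ne0$ and $\beta_py\le0$. There are at least $L$ choices. Each of them decreases $\psi$, and hence gives a point of $\Pi\setminus T$. ◇

A point of $\Pi\setminus T$ arises in this way from at most $k$ points of $N$, as $\bar x$ is recovered by resetting one block to the origin. So $L|N|\le k|\Pi\setminus T|$. With (8), this gives $|T\setminus\Pi|\le|\Pi\setminus T|$. □

**Corollary 10** *For every $d\ge1$ there is a set $S\subseteq\mathbb{Z}^2$ such that $h(S^k)=h(S)^k<\infty$ for all $k\in[d]$, and $h(S^{d+1})=\infty$.*

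*Proof.* Let $M=(5d)^{10d}$. Apply Theorem 9 with $n=1$, taking $m(k)=M^k$ for $k\le d$ and $m(k)=\infty$ for $k>d$. □

We now show that (1) cannot be supplemented by any new monomial inequality, even if a constant factor is allowed.

**Corollary 11** *Let $n,k\ge1$, let $G=\{a\in\mathbb{N}^n:1\le|a|\le k\}$, and let $c\in\mathbb{R}^G$. The following are equivalent.*

a) *There is $\varepsilon>0$ such that $\prod_{a\in G}h(S^a)^{c_a}\ge\varepsilon$ for all nonempty sets $S_1,\dots,S_n\subseteq\mathbb{Z}^2$ for which these Helly numbers are finite.*

b) *The linear form $\sum_{a\in G}c_ax_a$ is a nonnegative combination of the forms $x_a$, where $a\in G$, and $x_{a+b}-x_a-x_b$, where $a,b,a+b\in G$.*

c) *$\prod_{a\in G}h(S^a)^{c_a}\ge1$ for all nonempty discrete sets $S_1,\dots,S_n$, in any dimensions, for which these Helly numbers are finite.*

*Proof.* Substituting $x_a=\log h(S^a)$ and using (1) shows that b) implies c). Clearly c) implies a).

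Assume a), and let $x\in\mathbb{R}^G$ make all the generating forms in b) nonnegative. For $t>0$ define $m_t(0)=1$, $m_t(a)=\exp(tx_a)$ for $a\in G$, and $m_t(a)=\infty$ for $|a|>k$. This function is supermultiplicative. Applying a) to the sets given by Theorem 9, we get

$$t\sum_{a\in G}c_ax_a\ge\log\varepsilon-10k\log(5k)\sum_{a\in G}|c_a| .$$

Letting $t\to\infty$ yields $\sum_{a\in G}c_ax_a\ge0$. Farkas' lemma now gives b). □

Some error factor is unavoidable in Theorem 4 and Theorem 9 a). Take $n=1$, with $m(j)=1$ for $j\le k$ and $m(j)=\infty$ for $j>k$. A discrete set $S$ with $h(S^{k+1})=\infty$ has at least two points, so $h(S^k)\ge2^k$ by (1). The best possible factor thus lies between $2^k$ and $(5k)^{10k}$. We do not know whether it can be taken to be $C^k$ for an absolute constant $C$.
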